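# One Learner for All Overlap Weights: Minimax Rates for Heterogeneous Long-Term Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners of heterogeneous long-term treatment effects (HLTEs) cope with limited overlap by weighting their loss. If the model class is misspecified, each weight defines a different best model, and it is unclear which weight to choose. We show that the choice can be avoided. We construct one learner that competes with the best of $M$ arbitrary models under all smooth weights at once, without estimating any of these weights. Let the log-weights be $\alpha$-Hölder in $d$ variables. Up to a doubly robust remainder, the excess risk is of order $(\log M)/n$, as for a single known weight, if $\alpha>d/3$. This holds for every covariate distribution. For a regular design, $\alpha>d/4$ suffices. Below these thresholds, the minimax rates are $n^{-2\alpha/(d-\alpha)}$ and $n^{-2\alpha/(d-2\alpha)}$, respectively. Both thresholds lie below $d/2$, where root-$n$ uniform convergence over the weights fails. For $d/6<\alpha<d/2$ and a regular design, our learner is polynomially faster than every learner that returns a member of the class, even one built for a single unknown overlap weight.

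## 1 Introduction

Decisions about whom to treat often depend on outcomes that take years to observe. HLTEs are therefore learned by linking a short study, which records treatment and surrogates, to historical data, which record surrogates and the outcome [2, 5]. For some subpopulations, one treatment arm is rare. For others, the outcome is rarely recorded. Both kinds of limited overlap inflate the variance, and the usual remedy is to downweight the affected subpopulations.

**Example.** An employment agency wants a simple score for the long-run benefit of training. An analyst can downweight the applicants who are rarely trained, those who are rarely followed up, both, or neither. Unless some simple score is exactly right, these choices lead to different best scores. The agency can deploy only one.

Ma et al. [15] derive a Neyman-orthogonal loss for each weight $\omega(\pi,\rho)$, where $\pi$ and $\rho$ are the treatment and sampling propensities. They leave open which weight is optimal. Moreover, the weight must be estimated, and their error bound contains the fourth powers of both propensity errors.

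In this paper, we ask whether one predictor can be as good as the best model *under every weight simultaneously*. Such a predictor must leave the model class. One might expect its cost to reflect the difficulty of estimating all the weighted risks. We show that the cost is much smaller, and we determine its rate. Whenever reweighting can hurt a pilot fit, the pilot's residual contains a signal. Learning a very small fraction of this signal pays for the harm under all weights.

Our **contributions** are: (1) We construct the *LT-AW-learner* (long-term, all weights) and prove an oracle inequality with leading constant one, uniformly over weights and without a lower bound on overlap (Theorem 5.1). (2) We prove matching lower bounds, which establish the thresholds $d/3$ and $d/4$ and the rates below them (Theorems 5.2 and 5.3). (3) We show that no learner with output in the model class can avoid the quartic cost of an estimated weight (Theorem 4.1).

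## 2 Related work

**Overlap-weighted learners:** Retargeting to a well-supported population goes back at least to Crump et al. [6]. Weighted orthogonal losses for heterogeneous effects were developed in [17, 16] and, for surrogates, in [15]. Their analysis follows orthogonal statistical learning [7]. Each of these learners serves one weight that is fixed in advance.

**Learning for many populations:** Multi-group learning [19, 21] asks for one predictor that competes with a class on every group. It is the closest formulation to ours, and fast rates for it are studied in [20]. Minimax regret optimization [1] considers a class of reweightings but returns a member of the model class. Multiaccuracy protects against unknown covariate shifts [12], including for treatment effects [11]. These guarantees depend on the cardinality or the uniform complexity of the family of groups or weights. Our family is not Donsker for $\alpha\le d/2$, yet it can still be served at rate $1/n$.

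**Minimax theory:** The threshold $d/4$ is familiar from quadratic functionals [4, 18], and a related threshold governs the estimation of smooth heterogeneous effects [10]. Here, the effect has no smoothness, and the goal is prediction under many losses. For a single known weight, the optimal excess risk relative to $M$ models is $(\log M)/n$ [22]. Our pilot is a variant of the star and midpoint estimators [3, 13, 9] that attain this rate.

**Research gap:** To our knowledge, the minimax cost of serving a nonparametric family of smooth weights was not known, even in ordinary regression. Nor was it known that a non-Donsker family can be served at the single-weight rate.

## 3 Problem formulation

**Setup:** We observe $n$ independent copies of $(X,R,(1-R)A,S,RY)$. Here, $X$ denotes covariates, $A\in\{0,1\}$ the treatment, $S$ the surrogates, and $Y\in[0,1]$ the long-term outcome. The short-term sample has $R=0$ and the historical sample has $R=1$. We write $I=1-R$.

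**Nuisance functions:** Let $f_a(s\mid x)$ be the surrogate density in arm $a$ of the short-term sample, and let $f_{\rm obs}(s\mid x)$ be its historical counterpart. Define

$$
\begin{aligned}
\pi(x)&=P(A=1\mid X=x,R=0), & \rho(x)&=P(R=1\mid X=x),\\
h(s,x)&=E[Y\mid S=s,X=x,R=1], & \mu_a(x)&=E[h(S,X)\mid A=a,X=x,R=0],
\end{aligned}
$$

and $\chi=\dfrac{1-\rho}{\rho}\,\dfrac{f_1-f_0}{f_{\rm obs}}$.

**Causal estimand and identifiability:** The HLTE is $\tau(x)=E[Y(1)-Y(0)\mid X=x,R=0]$. We assume consistency, unconfoundedness given $X$ in the short-term sample, surrogacy ($A\perp Y\mid S,X,R=0$), and comparability ($R\perp Y\mid S,X$). We also assume that $\pi$ and $P(R=1\mid S,X)$ lie strictly between $0$ and $1$. Then $\tau=\mu_1-\mu_0$ [2, 15].

**Pseudo-outcome:** Nuisance estimates come from an independent sample and are treated as fixed, with $\hat h,\hat\mu_a\in[0,1]$ and $0<\hat\pi<1$. We use the unweighted doubly robust pseudo-outcome of [5, 15],

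$$
T=I\Big\{\hat\mu_1-\hat\mu_0+\frac{A-\hat\pi}{\hat\pi(1-\hat\pi)}(\hat h-\hat\mu_A)\Big\}+R\,\hat\chi\,(Y-\hat h).
$$

Let $\tilde\mu_a=E[\hat h\mid A=a,X,R=0]$. Taking conditional expectations term by term gives $E[T\mid X]=(1-\rho)(\tau+\beta)$, where

$$
\beta=(\hat\pi-\pi)\Big\{\frac{\hat\mu_1-\tilde\mu_1}{\hat\pi}+\frac{\hat\mu_0-\tilde\mu_0}{1-\hat\pi}\Big\}-\frac{\rho}{1-\rho}E\big[(\hat\chi-\chi)(\hat h-h)\mid X,R=1\big].
$$

Overlap enters through the known envelope

$$
V(x)=1+\frac1{\hat\pi(x)(1-\hat\pi(x))}+\sup_s|\hat\chi(s,x)|,\qquad |T|\le V(X).
$$

**Assumption 3.1 (Stable nuisances).** *For a known constant $\kappa\ge1$, $E[|T|\mid X]\le\kappa(1-\rho(X))$.*

At the true nuisances this holds with $\kappa=5$, however poor the overlap. It also holds whenever $\pi/\hat\pi$, $(1-\pi)/(1-\hat\pi)$, and $E[R|\hat\chi|\mid X]/(1-\rho)$ are bounded. The next assumption is optional.

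**Assumption 3.2 (Regular design).** *The measure $P(X\in\cdot\,,R=0)$ has a density in $[1/\kappa,\kappa]$ with respect to a known measure $P^\circ$.*

**Weights:** Fix a known feature map $U=U(X)\in[0,1]^d$, and let $\alpha>0$, $L\ge1$, and $\ell=\lceil\alpha\rceil-1$. Call $F$ *$(\alpha,L)$-smooth* if its derivatives of orders $1,\dots,\ell$ are bounded by $L$ and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. We place no bound on $F$ itself. The family of weights is

$$
\mathcal W=\{e^{F(U)}: F\text{ is }(\alpha,L)\text{-smooth}\}.
$$

**Goal:** For a class $\mathcal G$ of functions of $X$ with values in $[-1,1]$, define

$$
\mathcal R_\omega(g)=E\big[I\,\omega(X)(g(X)-\tau(X))^2\big],\qquad
\mathcal E_\omega(\hat g)=\mathcal R_\omega(\hat g)-\min_{g\in\mathcal G}\mathcal R_\omega(g).
$$

Up to the factor $P(R=0)$, $\mathcal R_\omega$ is the oracle loss of [15]. We seek one $\hat g$ with small excess risk $\mathcal E_\omega$ for all $\omega\in\mathcal W$. We assume no smoothness of $\tau$ or of the models, and $\tau$ need not belong to $\mathcal G$.

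## 4 Learners with output in the model class

A learner with output in $\mathcal G$ cannot serve two weights whose best models differ. It faces a second obstacle even for one weight, because overlap weights are unknown. The following benchmark isolates this obstacle.

**Benchmark:** Let $U=X\in[0,1]^d$, $\pi\equiv1/2$, and $Y=S\in\{0,1\}$. Let $S$ be a fair coin in the historical sample, and let

$$
P(S=1\mid A,X,R=0)=\tfrac12+(A-\tfrac12)\tau(X).
$$

The unknown functions satisfy $|\tau|\le3/4$ and $1/4\le\rho\le3/4$, and $\log\rho$ is $(\alpha,1)$-smooth. Write $\mathcal P_3$ for this model with an arbitrary law of $X$, and $\mathcal P_4$ for its submodel with uniform $X$.

The choices $\hat\pi=\hat\mu_a=1/2$, $\hat h(s,x)=s$, and $\hat\chi=0$ give $\beta=0$ and $V=5$. Assumption 3.1 holds, and so does Assumption 3.2 in $\mathcal P_4$. The weights $1$ and $\rho$, which define the DR- and LO-learners of [15], both belong to $\mathcal W$.

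**Theorem 4.1 (Cost of staying in the class).** *Let $\alpha<d/2$ and let $\mathcal G$ consist of the constants in $[-1,1]$. There is $c>0$ such that, for large $n$, every learner with output in $\mathcal G$ satisfies*

$$
\sup_{P\in\mathcal P_4}P\big(\mathcal E_\rho(\hat g)\ge c\,n^{-4\alpha/(d+2\alpha)}\big)\ge1/4 .
$$

*Proof.* See Appendix B.3, which adapts the mixture argument of [18]. ∎

This rate is the order of the term $\|\hat\rho-\rho\|_4^4$ in [15, Theorem 5.3]. Hence no further orthogonalization can improve it. Table 1 shows what is gained by leaving the class.

**Table 1: Rates in the benchmark.**

| Learner | Weights served | Threshold on $\alpha$ for rate $1/n$ | Rate below the threshold |
|---|---|---|---|
| Any learner with output in $\mathcal G$ | only $\rho$ | at least $d/2$ | at best $n^{-4\alpha/(d+2\alpha)}$ |
| LT-AW, arbitrary design | all of $\mathcal W$ | $d/3$ | $n^{-2\alpha/(d-\alpha)}$ |
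| LT-AW, regular design | all of $\mathcal W$ | $d/4$ | $n^{-2\alpha/(d-2\alpha)}$ |

## 5 The LT-AW-learner

**Main idea:** Informally, take the unweighted mean as a pilot for the class of constants. On a grid of $D$ cells, a smooth weight can oscillate with amplitude $a=D^{-\alpha/d}$. If the cell averages of the pilot's residual have squared norm $N$, the worst such weight costs about $a^2N$. Estimating these averages has variance $D/n$, which is too large. However, adding only $a^2$ times the estimates to the pilot gains about $a^2N$ under *every* weight. Its variance is $a^4D/n$, which is at most $1/n$ when $\alpha\ge d/4$. If the masses of the cells are unknown, the correction is harder to scale, and the threshold moves to $d/3$.

**Overview:** Section 5.1 gives the learner and its guarantee. Section 5.2 applies it to overlap weights, and Section 5.3 establishes optimality.

### 5.1 Construction and oracle inequality

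Let $\mathcal G$ have $M\ge2$ elements. Set $q=4$ under Assumption 3.2 and $q=3$ otherwise. Suppose that $\alpha\ne d/q$, and put

$$
\gamma=\begin{cases}1,&\alpha>d/q,\\[2pt] \dfrac{2\alpha}{d-(q-2)\alpha},&\alpha<d/q.\end{cases}
$$

The learner also accepts an arbitrary *anchor* $g^\dagger\in\mathcal G$, which may depend on the data. It can be, for example, the output of a weighted learner from [15].

Divide $[0,1]^d$ into $H$ congruent cubes, where $H\le CL^{d/\min(\alpha,1)}$ does not depend on $n$. Their preimages under $U$ are the *strata* $\mathcal X_1,\dots,\mathcal X_H$. Let $V_j=\sup_{\mathcal X_j}V$, and let $t=\log(9M^3H/\delta)$ for a given $\delta\in(0,1)$.

We treat each nonempty stratum separately. Set $I$ and $T$ to zero outside it, rescale its cube to $[0,1]^d$, and put $m=n/(V_jt)$. If $m$ is below a constant $m_0$, return $g^\dagger$ on this stratum. Otherwise, define for $0\le k\le J$

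$$
\epsilon=m^{-\gamma},\quad J=\Big\lceil\frac{\log_2(1/\epsilon)}{2\alpha}\Big\rceil,\quad
\theta_k=2^{-\iota\min(k,J-k)},\quad c_k=\frac{2^{-2k\alpha}}{\theta_k^2},\quad t_k=t+\min(k,J-k),
$$

where $\iota=\min(\alpha,|d-q\alpha|)/10$. Let $\mathcal Q_k$ be the partition into $D_k=2^{kd}$ dyadic cells, which we identify with their preimages under $U$. Let $z_Q(x)\in[-\frac12,\frac12]^d$ be the rescaled position of $U(x)$ in the cell $Q$, and let $K(z,z')=\prod_{i}(1-z_iz_i')^{-1}$. Split the data into four folds of size $\lfloor n/4\rfloor$, with empirical means $\mathbb P_1,\dots,\mathbb P_4$.

1. **Pilot.** Let $\hat{\mathcal L}(g)=\mathbb P_1[Ig^2-2Tg]$ and $\|g\|_n^2=\mathbb P_1[Ig^2]$. Let $\hat g_1$ minimize $\hat{\mathcal L}$ over $\mathcal G$. Let $\hat g_0$ minimize $\hat{\mathcal L}(u)+\frac12\|u-\hat g_1\|_n^2$ over the midpoints $u=(\hat g_1+g)/2$, $g\in\mathcal G$.

2. **Directions.** For each $g\in\mathcal G$, put
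$$\Delta_g=g-\hat g_0,\qquad \phi_g=\frac{\Delta_g}{(\|\Delta_g\|_n^2+1/m)^{1/2}},\qquad \phi_{g,k}=\phi_g\mathbf 1\{\phi_g^2\le c_k/\epsilon\}.$$
For $Q\in\mathcal Q_k$, put $w_Q=\hat\nu_Q+1/D_k$. Here, $\hat\nu_Q=\int_Q\phi_{g,k}^2\,dP^\circ$ if $q=4$, and $\hat\nu_Q=\mathbb P_2[I\phi_{g,k}^2\mathbf 1_Q]$ if $q=3$.

3. **Corrections.** For $x\in Q\in\mathcal Q_k$, put
$$v_{g,k}(x)=\frac{c_k\phi_{g,k}(x)}{w_Q}\,\mathbb P_3\big[(T-I\hat g_0(X))\,\phi_{g,k}(X)\mathbf 1_Q(X)K(z_Q(x),z_Q(X))\big].$$

4. **Selection.** On the fourth fold, compute the median-of-means estimate $\hat N_{g,k}$ of $E[(T-I\hat g_0)v_{g,k}]$ with $\lceil8t_k\rceil$ blocks. Let $v$ be the correction with the largest estimate.

5. **Output.** If $\max_{g,k}\hat N_{g,k}\le C_1\epsilon$ and $\hat{\mathcal L}(g^\dagger)-\hat{\mathcal L}(\hat g_0)\le C_1\epsilon$, set $\tilde g=g^\dagger$. Otherwise, set $\tilde g=\hat g_0+\lambda v$. The output $\hat g$ is $\tilde g$ clipped to $[-1,1]$.

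The constants $m_0$, $\lambda$, and $C_1$ depend only on $(\alpha,d,\kappa)$. They and $H$ are chosen in Appendix A.

**Theorem 5.1 (All weights at once).** *Let Assumption 3.1 hold. Write $p_j=P(X\in\mathcal X_j,R=0)$, $\omega_j=\sup_{\mathcal X_j}\omega$, and $\mathrm{Rem}_\omega=E[I\omega\beta^2]$. With probability at least $1-\delta$, simultaneously for all $\omega\in\mathcal W$,*

$$
\mathcal E_\omega(\hat g)\le C\sum_{j=1}^H\omega_j\min\Big\{p_j,\Big(\frac{V_j\log(MH/\delta)}{n}\Big)^{\gamma}\Big\}+C\,\mathrm{Rem}_\omega, \tag{1}
$$

$$
\mathcal R_\omega(\hat g)\le C\,\mathcal R_\omega(g^\dagger)+C\,\mathrm{Rem}_\omega . \tag{2}
$$

*The constant $C$ depends only on $(\alpha,d,\kappa)$.*

*Proof.* See Appendix A. ∎

Inequality (1) is the main result. Inequality (2) matters when the class is correctly specified, since a weighted learner can then extrapolate into regions of poor overlap. Using that learner as the anchor preserves its unweighted accuracy, up to a constant and the remainder.

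An infinite class can be replaced by a sup-norm $1/n$-net, at an additional cost of $4E[I\omega]/n$. For Lipschitz parametric classes, such as neural networks with bounded parameters, $\log M$ is then of order $\log n$ times the number of parameters.

### 5.2 Instantiations

**Fitted overlap scores:** Let $U$ consist of the logits of $\hat\pi$ and of a fitted $\hat\rho$, rescaled from $[-\Lambda,\Lambda]^2$ with $\Lambda\ge1$. Then $d=2$, and $\alpha=1$ exceeds $d/3$. Thus $\gamma=1$ for all weights whose logarithm is Lipschitz in the two logits, whatever the dimension or distribution of $X$. These include the fitted versions of all four weights in [15]. For every such weight with $\omega V$ bounded, the first term in (1) is of order $\Lambda^2\log(M\Lambda/\delta)/n$, although overlap may be as small as $e^{-\Lambda}$.

**True overlap scores:** Let $U=X$, and suppose that the logits of $\pi$ and $\rho$ are $\alpha$-Hölder. For a suitable $L$, $\mathcal W$ contains every weight $\pi^a(1-\pi)^b\rho^c$ with bounded exponents. The learner serves these unknown weights, and nuisance errors enter only through the products in $\beta$.

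**Deployment populations:** A weight may also be the density ratio of a future population. Since (1) is uniform, that population may be chosen after seeing the data.

### 5.3 Optimality

Above the threshold, knowing the weight and the propensities does not improve the rate.

**Theorem 5.2 (Optimality for each weight).** *Fix any law of $X$, any $\omega\in\mathcal W$, and any $\pi,\rho$ whose logits are $(\alpha,L)$-smooth functions of $U$. There are two laws with these components, common nuisance estimates, and a two-element class $\mathcal G$ with the following properties. Under both laws, Assumption 3.1 holds, $\beta=0$, and $V=\frac1{\pi(1-\pi)}+\frac1\rho$. Every learner, even one that knows $\omega$, $\pi$, and $\rho$, satisfies under one of the laws*

$$
P\Big(\mathcal E_\omega(\hat g)\ge c\max_j\omega_j\min\{p_j,V_j/n\}\Big)\ge1/4,
$$

*where $c>0$ is an absolute constant.*

For $\gamma=1$ and fixed $M$ and $\delta$, this matches (1) up to a factor that depends on $H$ but not on $n$. Below the threshold, two overlap weights are already as hard as all of $\mathcal W$.

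**Theorem 5.3 (Sharpness of the exponents).** *Let $q\in\{3,4\}$ and $\alpha<d/q$. There is $c>0$ such that, for large $n$ and a class $\mathcal G$ of two constants, every learner satisfies*

$$
\sup_{P\in\mathcal P_q}P\big(\max\{\mathcal E_1(\hat g),\mathcal E_\rho(\hat g)\}\ge c\,n^{-\gamma}\big)\ge1/10 .
$$

*Proof.* See Appendices B.1 and B.2 for Theorems 5.2 and 5.3. ∎

**Scope:** The lower bounds concern the first term in (1). We do not claim that $\mathrm{Rem}_\omega$ is optimal, or that the dependence on $M$ is optimal when $\gamma<1$. At $\alpha=d/q$, running the learner with a slightly smaller $\alpha$ gives any exponent below one. Our optimality is minimax, and it does not identify the best weight for one given correctly specified class. The constants grow exponentially in $d$, and we have not evaluated the learner empirically.

**Conclusion:** For smooth overlap weights, no weight has to be chosen in order to attain the minimax rate. One predictor attains it for all of them, and the smoothness required is strictly less than uniform convergence would suggest.

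## A Proof of Theorem 5.1

Constants $c$, $C$, and those implied by $\lesssim$ depend only on $(\alpha,d,\kappa)$. In A.6 we fix $\lambda\le1$, a radius $a\le1/2$, and $C_1$. No earlier constant depends on these three.

### A.1 Reduction to one stratum

Let $F$ be $(\alpha,L)$-smooth, and rescale a cube of side $b$ to $[0,1]^d$. Then $F$ minus its central value has $\alpha$-Hölder norm, including the sup norm, at most $CLb^{\min(\alpha,1)}$. This norm is submultiplicative up to a constant. We can therefore choose $H\le C(L/a)^{d/\min(\alpha,1)}$ so that, on each stratum, every $\omega\in\mathcal W$ is a constant multiple of $1+\zeta(U)$, where $\zeta$ has Hölder norm at most $a$. We call such $\zeta$ *admissible*.

Fix a stratum with $m\ge m_0$, and write $V=V_j$. Since $n\ge mt$ and $J\lesssim1+\log m$, we can choose $m_0\ge1$ so that each fold has at least $\lceil8t_k\rceil$ observations. Put

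$$
\langle u,u'\rangle=E[Iu(X)u'(X)],\qquad \bar\tau=\tau+\beta,\qquad
\mathcal L_\zeta(u)=\langle u-\bar\tau,(1+\zeta)(u-\bar\tau)\rangle,
$$

and let $\|\cdot\|$ be the norm of this inner product. Then $E[Tu(X)]=\langle\bar\tau,u\rangle$. Assumption 3.1 gives $|\bar\tau|\le\kappa$ and $E[T^2\mid X]\le\kappa VE[I\mid X]$.

**Proposition A.1.** *With probability at least $1-9M^3e^{-t}$, for all $g\in\mathcal G$ and all admissible $\zeta$,*

$$
\mathcal L_\zeta(\tilde g)-\mathcal L_\zeta(g)\le C\epsilon-c\|\tilde g-g\|^2. \tag{3}
$$

*On the same event, $\|g^\dagger-\bar\tau\|^2\le\epsilon$ implies $\tilde g=g^\dagger$.*

*Proof of Theorem 5.1, given the proposition.* Replacing $\bar\tau$ by $\tau$ changes the left side of (3) by $2\langle\beta,(1+\zeta)(\tilde g-g)\rangle$, which is at most $c\|\tilde g-g\|^2+C\|\beta\|^2$. Clipping decreases the distance to $\tau$ pointwise. Hence the stratum contributes at most $C\omega_j(\epsilon+\|\beta\|^2)$ to $\mathcal R_\omega(\hat g)-\mathcal R_\omega(g)$. It also contributes at most $4\omega_jp_j$, and this bound suffices when $m<m_0$. A union bound and summation over the strata give (1).

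If $\tilde g\ne g^\dagger$ on a stratum, then $\epsilon<2\|g^\dagger-\tau\|^2+2\|\beta\|^2$. The same contribution bound with $g=g^\dagger$ gives (2) on that stratum. On the other strata, $\hat g=g^\dagger$. ∎

### A.2 Preliminaries

**Tuning.** We have $\sum_k\theta_k\lesssim1$, $m\epsilon\ge1$, and $2^{-2J\alpha}\asymp\epsilon$. The sequence $c_k$ decreases from $c_0=1$. Moreover,

$$
(1+k)\sqrt{c_k}\lesssim\theta_k,\qquad c_k^{q/2}D_k\lesssim\theta_k^3\,m\epsilon,\qquad \frac{Vt_k}{n}\lesssim\frac1{m\theta_k}. \tag{4}
$$

The first bound follows from $\theta_k\ge2^{-k\alpha/10}$, and the third from $t_k\lesssim t/\theta_k$. For the second, write $c_k^{q/2}D_k=2^{k(d-q\alpha)}\theta_k^{-q}$. If $\alpha>d/q$, then $m\epsilon=1$ and $2^{k(d-q\alpha)}\le\theta_k^{10}$. If $\alpha<d/q$, then $m\epsilon\asymp2^{J(d-q\alpha)}$ and $2^{-(J-k)(d-q\alpha)}\le\theta_k^{10}$.

**Expansion of the weight.** Let $\zeta_{\le l}$ equal, on each cell of $\mathcal Q_l$, the Taylor polynomial of $\zeta$ of degree $\ell$ at the center. Put $\zeta_0=\zeta_{\le0}$ and $\zeta_l=\zeta_{\le l}-\zeta_{\le l-1}$. Then

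$$
\|\zeta-\zeta_{\le l}\|_\infty+\|\zeta_l\|_\infty\lesssim a2^{-l\alpha}=a\theta_l\sqrt{c_l}. \tag{5}
$$

**A local Hilbert space.** Let $\mathbb H$ consist of the power series $u(z)=\sum_{i\in\mathbb N^d}u_iz^i$ with $\|u\|_{\mathbb H}^2=\sum u_i^2<\infty$. Its reproducing kernel is $K$. We use three facts.

- **(H1)** For $z\in[-\frac12,\frac12]^d$, $\|K(\cdot,z)\|_{\mathbb H}^2\le(4/3)^d$. Hence $|u(z)|\lesssim\|u\|_{\mathbb H}$.
- **(H2)** If a polynomial $e$ of degree at most $\ell$ is bounded by $b$ on this cube, then $\|eu\|_{\mathbb H}\lesssim b\|u\|_{\mathbb H}$. Indeed, its coefficients are $O(b)$, and multiplication by a monomial is an isometry.
- **(H3)** Re-expanding $u$ in the coordinates of a dyadic subcell increases its norm by at most a constant. Indeed, for a proper subcell the change of coordinates maps the complex unit polydisc into $\{|z_i|\le3/4\}$. There, $|u|\lesssim\|u\|_{\mathbb H}$, and Parseval's identity on the torus applies.

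**Concentration.** Let $\xi$ take values in a separable Hilbert space, and let $|\cdot|$ be a continuous seminorm with $|\xi|\le b$ and $E|\xi|^2\le\sigma^2$. For $x\ge1$, the mean $\bar\xi$ over a fold satisfies, with probability at least $1-e^{-x}$,

$$
|\bar\xi-E\xi|\le E|\bar\xi-E\xi|+C\big(\sigma\sqrt{x/n}+bx/n\big). \tag{6}
$$

This is Yurinskii's argument [23]. The Doob martingale of $|\sum_i(\xi_i-E\xi)|$ has increments bounded by $|\xi_i|+E|\xi|$, so Freedman's inequality [8] applies. For a Hilbert norm, the expectation in (6) is at most $C\sigma/\sqrt n$.

A median-of-means estimate with $\lceil8x\rceil$ blocks, for a real variable of variance $\sigma^2$, has error at most $C\sigma\sqrt{x/n}$ with probability at least $1-e^{-x}$ [14, Theorem 2].

Below, we condition successively on the earlier folds. The event in A.3 fails with probability at most $4M^3e^{-t}$. For each $(g,k)$ we then use five events, each failing with probability at most $e^{-t_k}$. Since $\sum_ke^{-t_k}\le4e^{-t}$ and $M\ge2$, the total is at most $9M^3e^{-t}$.

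### A.3 The pilot and the normalizers

For $g\in\mathcal G$, the optimality of $\hat g_1$ gives

$$
\hat{\mathcal L}\Big(\frac{\hat g_1+g}2\Big)=\frac{\hat{\mathcal L}(\hat g_1)+\hat{\mathcal L}(g)}2-\frac14\|g-\hat g_1\|_n^2\le\hat{\mathcal L}(g)-\frac14\|g-\hat g_1\|_n^2 .
$$

By the definition of $\hat g_0$,

$$
\hat{\mathcal L}(g)-\hat{\mathcal L}(\hat g_0)\ge\tfrac12\|\hat g_0-\hat g_1\|_n^2+\tfrac18\|g-\hat g_1\|_n^2\ge\tfrac1{10}\|\Delta_g\|_n^2. \tag{7}
$$

For a fixed model $g$ and midpoint $u$, both the loss difference and $I(g-u)^2$ are $O(V)$ and have second moment $O(V\|g-u\|^2)$. Apply Bernstein's inequality to the at most $M^3$ pairs. For every $g$, the quantities $\hat{\mathcal L}(g)-\hat{\mathcal L}(\hat g_0)$ and $\|\Delta_g\|_n^2$ are then within

$$
C\big(\|\Delta_g\|/\sqrt m+1/m\big) \tag{8}
$$

of their population values. It follows that $\|\Delta_g\|_n^2+1/m\asymp\|\Delta_g\|^2+1/m$, that $\|\phi_g\|\lesssim1$, and that

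$$
\mathcal L_0(\hat g_0)-\mathcal L_0(g)\le-\tfrac1{20}\|\Delta_g\|^2+C\epsilon. \tag{9}
$$

We now suppress $g$ in $\phi=\phi_g$ and $\phi_k=\phi_{g,k}$. For $Q\in\mathcal Q_k$, put

$$
\nu_Q=\|\phi_k\mathbf 1_Q\|^2,\qquad \varrho_Q=1+\nu_Q/w_Q,\qquad \Gamma_k=\sum_{Q\in\mathcal Q_k}\varrho_Q^2\ge D_k .
$$

Since $\phi_l^2\le\phi_k^2$ for $l\ge k$,

$$
\sum_{Q'\in\mathcal Q_l,\;Q'\subset Q}w_{Q'}\le w_Q. \tag{10}
$$

**Lemma A.2.** *For the root cell $Q_0$, we have $w_{Q_0}\lesssim1$. For every $k$ and $Q\in\mathcal Q_k$,*

$$
c_k\varrho_Q\lesssim\theta_k,\qquad c_k^2\Gamma_k\lesssim\theta_k^3m\epsilon. \tag{11}
$$

*Proof.* If $q=4$, then $\hat\nu_Q\asymp\nu_Q$. Hence $\varrho_Q\lesssim1$, and (4) gives the claim.

Let $q=3$. The vector $(I\phi_k^2\mathbf 1_Q)_Q$ has Euclidean norm at most $c_k/\epsilon$ and second moment $O(c_k/\epsilon)$. By (6) and (4),

$$
\sum_Q(\hat\nu_Q-\nu_Q)^2\lesssim\frac{c_k}{\theta_km\epsilon}\lesssim1 .
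$$

For $k=0$, this bounds $w_{Q_0}$. Since $\varrho_Q\le2+D_k|\hat\nu_Q-\nu_Q|$, it also gives

$$
c_k^2\Gamma_k\lesssim c_k^2D_k+\frac{c_k^3D_k^2}{\theta_km\epsilon}\lesssim\theta_k^3m\epsilon .
$$

The multiplicative Chernoff bound and a union bound over the cells give

$$
\nu_Q\le2\hat\nu_Q+C\,\frac{c_k}{\epsilon}\,\frac{t_k+\log D_k}{n}.
$$

Hence $\varrho_Q\lesssim1+(1+k)c_kD_k/(m\epsilon)\lesssim(1+k)c_k^{-1/2}$. The first bound in (4) completes the proof. ∎

### A.4 The cost of reweighting

Let $r=\bar\tau-\hat g_0$, so that $|r|\lesssim1$. For $Q\in\mathcal Q_k$, define $b_Q\in\mathbb H$ by

$$
b_Q=E\big[(T-I\hat g_0)\phi_k\mathbf 1_QK(\cdot,z_Q(X))\big].
$$

Then $\langle b_Q,u\rangle_{\mathbb H}=\langle r,\phi_k\mathbf 1_Qu(z_Q)\rangle$ for $u\in\mathbb H$. Define the signals

$$
N_Q=\frac{c_k\|b_Q\|_{\mathbb H}^2}{w_Q},\qquad N_{g,k}=\sum_{Q\in\mathcal Q_k}N_Q,\qquad N^*=\epsilon+\max_{g,k}N_{g,k}.
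$$

We identify a family $u=(u_Q)_{Q\in\mathcal Q_k}$ in $\mathbb H$ with the function equal to $u_Q(z_Q(x))$ on $Q$. Put $|u|_w^2=\sum_Q(w_Q+\nu_Q)\|u_Q\|_{\mathbb H}^2$. By (H1), $\|\phi_ku\|\lesssim|u|_w$.

**Lemma A.3.** *For every such family $u$ and every admissible $\zeta$,*

$$
|\langle r,(\zeta-\zeta_{\le k})\phi_ku\rangle|\lesssim a\sqrt{N^*}\,|u|_w. \tag{12}
$$

*Moreover, for every $g\in\mathcal G$,*

$$
\big|\{\mathcal L_\zeta(\hat g_0)-\mathcal L_\zeta(g)\}-\{\mathcal L_0(\hat g_0)-\mathcal L_0(g)\}\big|\lesssim a(\|\Delta_g\|^2+N^*). \tag{13}
$$

*Proof.* Write $\zeta-\zeta_{\le k}=(\zeta-\zeta_{\le J})+\sum_{k<l\le J}\zeta_l$. By (5), the first part contributes $O(a\sqrt\epsilon\,|u|_w)$.

For the term with $\zeta_l$, split $\phi_k=\phi_l+\phi_k\mathbf 1\{\phi^2>c_l/\epsilon\}$. By Markov's inequality, the indicator has norm $O(\sqrt{\epsilon/c_l})$. By Cauchy–Schwarz and (5), the second piece therefore contributes $O(a\theta_l\sqrt\epsilon\,|u|_w)$. For the first piece, (H2), (H3), Cauchy–Schwarz, and (10) give

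$$
|\langle r,\zeta_l\phi_lu\rangle|\lesssim a\theta_l\sqrt{c_l}\sum_{Q\in\mathcal Q_k}\;\sum_{Q'\in\mathcal Q_l,\,Q'\subset Q}\|b_{Q'}\|_{\mathbb H}\|u_Q\|_{\mathbb H}\le a\theta_l\sqrt{N_{g,l}}\,|u|_w .
$$

Summing over $l$ proves (12).

Next, decompose

$$
\langle r,\zeta\phi\rangle=\langle r,\zeta(\phi-\phi_0)\rangle+\langle b_{Q_0},\zeta_0\rangle_{\mathbb H}+\langle r,(\zeta-\zeta_0)\phi_0\rangle .
$$

The first term is $O(a\sqrt\epsilon)$, because $|\phi-\phi_0|\le\sqrt\epsilon\,\phi^2$. The second is $O(a\sqrt{N_{g,0}})$, because $w_{Q_0}\lesssim1$. The third is $O(a\sqrt{N^*})$ by (12) with $k=0$ and $u=1$. Thus

$$
|\langle r,\zeta\Delta_g\rangle|\lesssim a(\|\Delta_g\|^2+\epsilon)^{1/2}\sqrt{N^*}.
$$

The left side of (13) equals $|2\langle r,\zeta\Delta_g\rangle-\langle\Delta_g,\zeta\Delta_g\rangle|$, which completes the proof. ∎

### A.5 The gain from a correction

**Lemma A.4.** *For all $g$ and $k$, and all admissible $\zeta$,*

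$$
\|v_{g,k}\|^2\lesssim\theta_kN^*,\qquad |\langle r,v_{g,k}\rangle-N_{g,k}|\lesssim\sqrt{N^*\epsilon},\qquad |\langle r,\zeta v_{g,k}\rangle|\lesssim aN^*.
$$

*Proof.* Write $N=N_{g,k}$. We have $v_{g,k}=\phi_k\hat u$, where $\hat u$ is the third-fold mean of the random family

$$
\xi_Q=\frac{c_k}{w_Q}(T-I\hat g_0)\phi_k(X)\mathbf 1_Q(X)K(\cdot,z_Q(X)).
$$

Its expectation is $\bar u_Q=c_kb_Q/w_Q$. We use $|T-I\hat g_0|\le2V$ and $E[(T-I\hat g_0)^2\mid X]\lesssim VE[I\mid X]$.

*Step 1: size of the correction.* By (11), together with $\phi_k^2\le c_k/\epsilon$ and $1/w_Q\le D_k$,

$$
|\bar u|_w^2=\sum_Qc_k\varrho_QN_Q\lesssim\theta_kN,\qquad E|\xi|_w^2\lesssim Vc_k^2\Gamma_k\lesssim V\theta_k^3m\epsilon,
$$

$$
|\xi|_w^2\lesssim V^2\,\frac{c_k^2D_k}{\epsilon}\,\max_Qc_k\varrho_Q\lesssim V^2\theta_k^3m .
$$

Now (6) and (4) give $|\hat u-\bar u|_w^2\lesssim\theta_k\epsilon$. Hence $|\hat u|_w^2\lesssim\theta_kN^*$, which proves the first claim.

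*Step 2: noise, uniformly over the coarse part of the weight.* Let $\mathcal F_k$ consist of the sums $e=\sum_{l\le k}e_l$, where $e_l$ is, on each cell of $\mathcal Q_l$, a polynomial of degree at most $\ell$ bounded by $2^{-l\alpha}$. This set contains $1$ and $\zeta_{\le k}/(Ca)$. Define the seminorm

$$
|u|_*=\sup_{e\in\mathcal F_k}|\langle r,e\phi_ku\rangle| .
$$

By (H2), $|u|_*\lesssim\sum_Q\|b_Q\|_{\mathbb H}\|u_Q\|_{\mathbb H}$. Therefore $|\bar u|_*\lesssim N$, and

$$
E|\xi|_*^2\lesssim Vc_k\sum_Q\varrho_QN_Q\lesssim V\theta_kN,\qquad |\xi|_*^2\lesssim V^2c_k^2D_kN/\epsilon\lesssim V^2\theta_k^3mN .
$$

By (4), the two deviation terms in (6) are $O(\sqrt{N/m})$.

To bound the expectation in (6), expand each $e_l$ in local monomials, whose coefficients are $O(2^{-l\alpha})$. Consider one monomial on $Q'\in\mathcal Q_l$. Its contribution to $\langle r,e\phi_k(\hat u-\bar u)\rangle$, before multiplication by the coefficient, is centered. By (H2), its variance is at most $C(c_k/m)\sum_{Q\subset Q'}\varrho_QN_Q$. Two applications of Cauchy–Schwarz give

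$$
\sum_{Q'\in\mathcal Q_l}\Big(\sum_{Q\subset Q'}\varrho_QN_Q\Big)^{1/2}\le\sqrt N\Big(\sum_{Q'\in\mathcal Q_l}\max_{Q\subset Q'}\varrho_Q\Big)^{1/2}\le\sqrt N\,(D_l\Gamma_k)^{1/4}.
$$

Using (11) at levels $l$ and $k$, we obtain

$$
E|\hat u-\bar u|_*\lesssim\sqrt{N/m}\,\sum_{l\le k}\theta_l\,(c_l^2D_l\cdot c_k^2\Gamma_k)^{1/4}\lesssim\sqrt{N\epsilon}.
$$

Thus $|\hat u-\bar u|_*\lesssim\sqrt{N\epsilon}$. Since $\langle r,\phi_k\bar u\rangle=N$ and $1\in\mathcal F_k$, the second claim follows.

*Step 3: the whole weight.* Split $\zeta$ at level $k$ and apply (12), which holds for every family $u$:

$$
|\langle r,\zeta v_{g,k}\rangle|\lesssim a|\hat u|_*+a\sqrt{N^*}\,|\hat u|_w\lesssim aN^*. \qquad∎
$$

### A.6 Proof of Proposition A.1

By Lemma A.4, $(T-I\hat g_0)v_{g,k}$ has variance $O(V\theta_kN^*)$. The median-of-means bound and (4) give $|\hat N_{g,k}-\langle r,v_{g,k}\rangle|\lesssim\sqrt{N^*\epsilon}$. The selected correction therefore satisfies

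$$
\big|\max_{g,k}\hat N_{g,k}-N^*\big|\lesssim\sqrt{N^*\epsilon},\qquad \langle r,v\rangle\ge\tfrac12N^*-C\epsilon. \tag{14}
$$

**The corrected pilot.** By Lemma A.4 and (14),

$$
\begin{aligned}
\mathcal L_\zeta(\hat g_0+\lambda v)-\mathcal L_\zeta(\hat g_0)
&=-2\lambda\langle r,(1+\zeta)v\rangle+\lambda^2\langle v,(1+\zeta)v\rangle\\
&\le-(\lambda-Ca-C\lambda^2)N^*+C\epsilon .
\end{aligned}
$$

Adding (9) and (13) gives

$$
\mathcal L_\zeta(\hat g_0+\lambda v)-\mathcal L_\zeta(g)\le-\big(\tfrac1{20}-Ca\big)\|\Delta_g\|^2-(\lambda-Ca-C\lambda^2)N^*+C\epsilon .
$$

Choose $\lambda$ small, and then $a$ small, so that the two coefficients in parentheses are at least $1/40$ and $\lambda/2$. Since $\|\hat g_0+\lambda v-g\|^2\lesssim\|\Delta_g\|^2+N^*$, this proves (3) when the test in step 5 fails.

**An accurate anchor passes the test.** Suppose that $\|g^\dagger-\bar\tau\|^2\le\epsilon$. By (9), $\|r\|^2\lesssim\epsilon$, and hence $\|\Delta_{g^\dagger}\|^2\lesssim\epsilon$. By (8), $\hat{\mathcal L}(g^\dagger)-\hat{\mathcal L}(\hat g_0)\lesssim\epsilon$. Also, $\langle r,v\rangle\le\|r\|\|v\|\lesssim\sqrt{\epsilon N^*}$, so (14) gives $N^*\lesssim\epsilon$ and $\max\hat N_{g,k}\lesssim\epsilon$. We fix $C_1$ larger than these implied constants.

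**An anchor that passes the test satisfies (3).** If the test passes, then (14) gives $N^*\lesssim\epsilon$. By (7) and (8), $\|\Delta_{g^\dagger}\|^2\lesssim\epsilon$ and $\mathcal L_0(g^\dagger)-\mathcal L_0(\hat g_0)\lesssim\epsilon$. Apply (13) to both $g^\dagger$ and $g$, and use (9). This gives

$$
\mathcal L_\zeta(g^\dagger)-\mathcal L_\zeta(g)\le-\tfrac1{40}\|\Delta_g\|^2+C\epsilon .
$$

Since $\|g^\dagger-g\|^2\lesssim\|\Delta_g\|^2+\epsilon$, inequality (3) follows. ∎

## B Proofs of the lower bounds

We may assume that the learner takes values in $[-1,1]$, and we condition on any internal randomness.

### B.1 Proof of Theorem 5.2

In the first law, let $S$ and $Y$ be binary, with $P(S=1\mid A,X,R=0)=\frac14+\frac A2$ and $h(s,x)=\frac14+\frac s2$. Let $S$ be a fair coin in the historical sample. Use the nuisances of this law as the estimates. Then $|\hat\chi|=(1-\rho)/\rho$, which gives the stated $V$.

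Fix the maximizing stratum $j$. In the second law, add $u\le1/8$ on $\mathcal X_j$ to exactly one of the following: the treated surrogate mean, the control surrogate mean, or $h(1,\cdot)$. Each choice changes $\tau$ by $\pm u/2$ there. Under both laws, Assumption 3.1 holds with $\kappa=5$. Also $\beta=0$, since $\hat\pi=\pi$ and at least one of $\hat h,\hat\chi$ is correct.

The functions $\omega$, $\pi$, $1-\pi$, $\rho$, and $1-\rho$ vary by at most a factor of three on the stratum. The Kullback–Leibler divergences for the three choices are therefore at most $Cnp_ju^2$ times $\pi$, $1-\pi$, and $\rho/(1-\rho)$, respectively. The smallest of these three factors is $O(1/V_j)$. For that choice, take $u^2=c\min\{1,V_j/(np_j)\}$ with $c$ small enough that the total variation distance is at most $1/2$.

Let $\mathcal G$ consist of the two HLTEs. Then $\mathcal E_\omega=\mathcal R_\omega$, and the two HLTEs have squared weighted distance at least $\omega_jp_ju^2/12$. Le Cam's two-point argument proves the claim. ∎

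### B.2 Proof of Theorem 5.3

**Construction.** Divide $[0,1]^d$ into $D$ congruent cubes. For each cube $Q$, let $Q^\circ$ be the concentric cube of half the side. Let $\psi_Q\in[0,1]$ be a rescaled copy of a fixed smooth bump, supported inside $Q$ and equal to one on $Q^\circ$. Put $a=a_0D^{-\alpha/d}$.

Given $\sigma_Q\in\{-1,0,1\}$, let $\sigma(x)=\sigma_Q$ on $Q$, and let $\mathcal A=\bigcup_{\sigma_Q\ne0}Q^\circ$. Define

$$
\rho=\tfrac12\Big(1+a\sum_Q\sigma_Q\psi_Q\Big),\qquad
\tau=\begin{cases}\sigma/2&\text{on }\mathcal A,\\ -a/2&\text{elsewhere.}\end{cases}
$$

For a small constant $a_0\le1/2$, these functions satisfy the conditions of the benchmark. We use the following priors.

- For $q=4$, $X$ is uniform and the $\sigma_Q$ are independent fair signs.
- For $q=3$, choose $n$ *heavy* cubes uniformly at random, and call the others *light*. The law of $X$ puts mass $1/(2n)$ at each heavy center and $1/(2(D-n))$ at each light center. Set $\sigma_Q=0$ on heavy cubes, and use independent fair signs on light cubes.

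The mass $p=P(X\in\mathcal A)$ equals $2^{-d}$ and $1/2$, respectively. Put $\varsigma=\sqrt{n/D}$ for $q=4$ and $\varsigma=n/D$ for $q=3$. For a small constant $b>0$, choose $D\asymp n^{d/(d-(q-2)\alpha)}$ large enough that $\varsigma\le ba$. Then $a^2\asymp n^{-\gamma}$ and $D^{-1/2}=o(a)$. For large $n$, also $D\ge2n$, so that each light cube has mass at most $1/D$.

Let $\mathcal G=\{g_0,g_1\}$, where $g_0\equiv-a/2$ and $g_1=g_0+pa/2$. In this subsection, integrals and norms refer to the law of $X$. Write

$$
e=\hat g-g_0,\qquad \Phi(e)=(1-a^2)\int_{\mathcal A}\sigma e .
$$

The function $\tau-g_0$ equals $(\sigma+a)/2$ on $\mathcal A$ and vanishes elsewhere. On $\mathcal A$, we have $(1-a\sigma)(\sigma+a)=(1-a^2)\sigma$. Hence

$$
\mathcal R_1(\hat g)-\mathcal R_1(g_0)=\int(1-\rho)e^2-\tfrac12\Phi(e), \tag{15}
$$

$$
\mathcal R_\rho(\hat g)-\mathcal R_\rho(g_0)=\int\rho(1-\rho)e^2-\tfrac14\Phi(e)-\tfrac a4(1-a^2)\int_{\mathcal A}e. \tag{16}
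$$

Apply (16) to $g_1$ in place of $\hat g$. Since $\Phi(1)=O_P(D^{-1/2})$, with probability tending to one

$$
\mathcal R_\rho(g_1)\le\mathcal R_\rho(g_0)-p^2a^2/64. \tag{17}
$$

**Claim.** *With probability at least $0.12-o(1)$ under the prior and the data,*

$$
\Phi(e)\le C(\varsigma+D^{-1/2})\|e\|, \tag{18}
$$

*where $C$ is an absolute constant.*

Given the data and the heavy set, if any, the signs of the unoccupied cubes that meet $\mathcal A$ remain independent and fair. Their contribution to $\Phi(e)$ is centered and has variance at most $\|e\|^2/D$. By Chebyshev's inequality, it obeys (18) with probability at least $0.99$. For $q=4$, the occupied cubes have total mass at most $n/D$, so Cauchy–Schwarz finishes the proof.

Let $q=3$. The light cubes that contain at least two observations have expected total mass at most $(n/D)^2$. By Markov's inequality and Cauchy–Schwarz, their contribution obeys (18) with probability at least $0.99$.

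It remains to treat the set $\mathcal S$ of cubes that contain exactly one observation. Let $Z$ be the sum of $|e|$ over their centers, and let $Z'\le Z$ be the same sum over the heavy cubes in $\mathcal S$. The light cubes in $\mathcal S$ contribute at most $Z/D$, and $Z'\le2n\|e\|$.

After averaging over its sign, one observation from a light cube has the same law as one from a heavy cube. Indeed, $P(R=1)=1/2$ and $E[\sigma_Q/2\mid R=0]=-a/2$, and the law of $S$ given $A$ is affine in $\tau$. Consequently, given the data and the heavy cubes outside $\mathcal S$, the heavy cubes in $\mathcal S$ form a uniformly random subset of known size.

That size has mean $\frac n2(1-\frac1{2n})^{n-1}\ge0.3n$. By the bounded differences inequality, it is at least $n/4$ with probability $1-o(1)$. On this event, $Z'$ has conditional mean at least $Z/4$, since $|\mathcal S|\le n$. As $Z'\le Z$, it follows that $Z'\ge Z/8$ with conditional probability at least $1/7$. In that case, $Z/D\le16(n/D)\|e\|$. Since $1/7-0.02>0.12$, the claim is proved.

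**Conclusion.** For large $n$, (17) and (18) hold together with probability at least $1/10$, and then $\Phi(e)\le Cba\|e\|$. Suppose that $\mathcal E_1(\hat g)\le b^2a^2$ on this event. By (15), $\|e\|\le Cba$. By (16) and (17),

$$
\mathcal E_\rho(\hat g)\ge p^2a^2/64-Cba^2\ge p^2a^2/128
$$

for small $b$. In either case, one of the two excess risks is at least a constant times $n^{-\gamma}$. This has probability at least $1/10$ on average over the prior, and hence under some law in $\mathcal P_q$. ∎

### B.3 Proof of Theorem 4.1

Use the $q=4$ prior of B.2, with a new value of $D$, as the first prior. In the second prior, let $X$ be uniform and

$$
\rho\equiv\tfrac12,\qquad \tau=-\tfrac a2+\tfrac12\sum_Q\sigma_Q\mathbf 1_{Q^\circ},
$$

again with independent fair signs.

Condition on all covariates. Under either mixture, different cubes are independent. In a cube with one observation, both mixtures give the law with $\rho=1/2$ and $\tau=-a/2$. In a cube with $j\ge2$ observations, couple the two signs. The conditional probabilities of each observation then differ by $O(a)$ and are bounded away from zero. By convexity, the Kullback–Leibler divergence for this cube is at most $Cja^2$.

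The expected number of observations that share a cube is at most $n^2/D$. The total divergence is therefore at most $Ca^2n^2/D$. Choose $D\asymp n^{2d/(d+2\alpha)}$ so that the total variation distance is at most $1/4$. Then $a^2\asymp n^{-4\alpha/(d+2\alpha)}$, and $D^{-1/2}=o(a)$ because $\alpha<d/2$.

The best constant is $g^*=\int\rho(1-\rho)\tau\big/\int\rho(1-\rho)$, and every constant $\hat g$ satisfies $\mathcal E_\rho(\hat g)\ge\frac3{16}(\hat g-g^*)^2$. Under the first prior, $g^*=-a/2+2^{-d}a/2+o_P(a)$. Under the second, $g^*=-a/2+o_P(a)$. Any test between the two mixtures errs with probability at least $3/8$ under one of them. Hence, for large $n$, $|\hat g-g^*|\ge2^{-d}a/8$ with probability at least $1/4$ under some law in $\mathcal P_4$. ∎
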